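\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\a{\alpha}
\def\e{\varepsilon}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\MM{\mathcal{M}}
\def\TT{\mathcal{T}}
\def\DD{\mathcal{D}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\TV}{TV}

\title[The price of universal private release]{Concentration of measure and the price of universal private release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
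Can one private release serve every user nearly as well as a mechanism designed for that user? We study this question for metric privacy on compact metric spaces. We say that a release has overhead $\lambda$ if it spends $\lambda$ times the privacy budget and can be post-processed to match the error tails of any private mechanism at every input, up to a factor $\lambda$ in distance and a factor $2$ in probability. We show that concentration of measure is the only obstruction to bounded overhead. Up to absolute constants, the optimal overhead, in the worst case over budgets, lies between $\zeta$ and $\zeta^2$, where $\zeta$ measures how strongly Lipschitz functions can concentrate on a random pair of distant points. It is equivalent to $\zeta$ on subsets of Hilbert space, and it is within a factor $O(\log\log n)$ of $\zeta$ on every $n$-point space. We also characterize the overhead at a fixed budget, up to constant factors in the overhead and in the budget, by an exponential version of $\zeta$.
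\end{abstract}

\maketitle

\section{Introduction}

Sensitive data are usually released once and then used by many people. These users differ in what they already know and in which errors they care about. Boedihardjo, Strohmer and Vershynin~\cite{BSV} described the best worst-case accuracy of a private mechanism on a connected metric space through the geometry of that space. This is the right benchmark for a user who knows nothing about the data. A user who knows that the data lie in a small subset could be served far better by a mechanism built for that subset. In this paper we determine the spaces on which a single release can compete with all such mechanisms at once.

Throughout, $(Z,\rho)$ is a compact metric space, for example a finite one. A {\em mechanism} $\MM$ assigns to each $x\in Z$ a random output $\MM(x)$, with law $P_x$, in some measurable space. The output need not be a point of $Z$.

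\begin{definition}[Metric privacy \cite{CABP}]
A mechanism is {\em $\a$-private} if $P_x(E)\le e^{\a\rho(x,y)}P_y(E)$ for all $x,y\in Z$ and all events $E$.
\end{definition}

For databases with the Hamming metric, this is pure differential privacy. A user turns the release into a point of $Z$ by a randomized map of her choice, which we call a {\em decoder}. We compare the result with the synthetic data $\TT(x)$ that she could have received from a tailor-made mechanism.

\begin{definition}[Overhead]\label{def: overhead}
Let $\a>0$ and $\lambda\ge1$. A mechanism $\MM$ is {\em $(\a,\lambda)$-universal} if it is $\lambda\a$-private and, for every $\a$-private mechanism $\TT:Z\to Z$, there is a decoder $\DD$ such that
\begin{equation}\label{eq: universal}
\P\big\{\rho(x,\DD(\MM(x)))>\lambda t\big\}\le 2\,\P\big\{\rho(x,\TT(x))>t\big\}
\quad\text{for all } x\in Z,\ t\ge0 .
\end{equation}
The {\em overhead} $U(Z,\a)$ is the infimum of the $\lambda$ for which such a mechanism exists. We set $U(Z)=\sup_{\a>0}U(Z,\a)$.
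\end{definition}

Integrating \eqref{eq: universal} gives
$$
\E\,\ell\big(x,\rho(x,\DD(\MM(x)))/\lambda\big)\le 2\,\E\,\ell\big(x,\rho(x,\TT(x))\big)
$$
for every loss $\ell\ge0$ that is nondecreasing in its second argument. This holds at every input, so it covers all priors and all worst-case objectives. If the goal is to recover $x$ exactly, the stretching of distances by $\lambda$ has no effect. In general some stretching is unavoidable (Proposition~\ref{prop: stretch}).

\begin{problem}\label{problem: main}
Which geometric property of $Z$ determines the overhead? In particular, on which families of metric spaces is it bounded?
\end{problem}

\subsection{State of the art}

Ghosh, Roughgarden and Sundararajan~\cite{GRS} discovered that on a path, which models a single counting query, the geometric mechanism is exactly optimal for all priors and all losses that are monotone in the distance. Gupte and Sundararajan~\cite{GS} proved the same for minimax users. Brenner and Nissim~\cite{BN} showed that exact universal optimality fails for sums, for histograms and for two counts, and that for Bayesian users it fails on every graph with a cycle. They proposed to look for an approximate notion that covers such queries and is preserved under composition. Definition~\ref{def: overhead} is one such notion (see Remark~\ref{rem: extensions}).

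For metric privacy, the optimal mechanism for one given prior can be found by linear programming~\cite{BCP}, and universal optimality is studied in~\cite{FMPD}. The recent preprint~\cite{state} asks how much of the value of information one private release of a finite state can retain for decision-makers with unknown utilities.

The geometric approach of~\cite{BSV} rests on the {\em entropic scale}
$$
s(Z,\a)=\inf\big\{s>0:\ N(B(x,r),s)\le e^{\a r}\ \text{ for all } x\in Z,\ r>0\big\}.
$$
Here $B(x,r)$ is the closed ball, and $N(B,s)$ is the largest size of a subset of $B$ whose pairwise distances exceed $s$. We write $D(Z)=\sup_\a \a\, s(Z,\a)$ and call it the {\em entropic dimension}. Since $N(B(x,r),s)=1$ for $r\le s/2$, we have $D(Z)\le2\ln|Z|$. The exponential mechanism of~\cite{BSV} leads to an overhead of order at most $1+D(Z)$, as we explain in Section~\ref{s: basic}. This bound can be very far from the truth: for the uniform metric on $n$ points, $D(Z)$ is of order $\log n$, while the overhead is bounded. We are not aware of an earlier published characterization of approximate universality on general metric spaces.

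\subsection{Our contributions}

By a {\em random pair} we mean a random element $(X,Y)$ of $Z\times Z$ that takes finitely many values.

\begin{definition}[Concentration ratio]
For $r>0$, let $\zeta(Z,r)$ be the smallest $\zeta\ge1$ with the following property. For every random pair that always satisfies $\rho(X,Y)\ge r$, there is a $1$-Lipschitz function $f:Z\to\R$ with
$$
\E|f(X)-f(Y)|\ge r/\zeta .
$$
The {\em concentration ratio} of $Z$ is $\zeta(Z)=\sup_{r>0}\zeta(Z,r)\in[1,\infty]$.
\end{definition}

Thus $\zeta(Z)$ is large if two random points can be far apart although every Lipschitz function typically takes close values on them. Antipodal points of the Hamming cube are the standard example. The quantity is a single-scale version of the dominated $\ell_1$ distortion of~\cite{MR}, and it is closely related to the random zero sets of~\cite{ALN}.

Below, $\lesssim$ and $\asymp$ hide absolute constants, unless a subscript shows a dependence on a parameter. Our main result is the following.

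\begin{theorem}[All budgets]\label{thm: main}
Every compact metric space satisfies
$$
\zeta(Z)\lesssim U(Z)\lesssim \zeta(Z)\cdot\min\big\{\zeta(Z),\ \ln(2+D(Z))\big\}.
$$
If $Z$ is a subset of $L_p$ with $1<p\le2$, then $U(Z)\asymp_p\zeta(Z)$.
\end{theorem}

In particular, {\em a family of compact metric spaces has bounded overhead if and only if it has bounded concentration ratio}. This answers the second question in Problem~\ref{problem: main}, with no assumption on size, dimension or aspect ratio. On an $n$-point space, the theorem determines $U(Z)$ up to a factor $O(\log\log n)$. The lower bound is a bound on the privacy budget alone, and it holds however much the distances are stretched.

The difficulty is in the upper bound. A universal mechanism must distinguish points at distance $r$ with error probability exponentially small in $\a r$, for all $r$ at once. The concentration ratio achieves this at any one scale with a budget of order $\zeta\a$, but these budgets add up over the scales. To remove this loss we use the hypothesis twice. At a finer scale, it produces a map into Hilbert space. We then replace the functions used at the coarser scale by smooth functions of this map. When Gaussian noise is added to $k$ such functions, their first-order variations on a small ball contribute only $\sqrt k$ to the privacy loss instead of $k$. The sum over scales then converges.

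To treat one budget at a time, we pass to exponential moments.

\begin{definition}[Exponential ratio]
Let $\kappa(Z,\a)$ be the infimum of all $\lambda\ge1$ with the following property. For every random pair, there is a $\lambda\a$-Lipschitz function $f:Z\to\R$ with
\begin{equation}\label{eq: kappa}
\E\, e^{f(X)+f(Y)+\a\rho(X,Y)}\le \E\, e^{1+2f(X)} .
\end{equation}
\end{definition}

\begin{theorem}[Fixed budget]\label{thm: fixed}
For every compact metric space and every $\a>0$,
$$
\tfrac25\,\kappa(Z,\a/5)\le U(Z,\a)\le 20\,\kappa(Z,5\a).
$$
\end{theorem}

The reason behind Theorem~\ref{thm: fixed} is that users who have narrowed the data down to two candidates are, up to constants, the hardest to serve. Both theorems concern the existence of mechanisms; we make no claims about running time.

\subsection{Examples}

\begin{enumerate}
\item (Theorem~\ref{thm: finite}): Every set of $n$ {\em databases} with the Hamming metric has overhead $O(\sqrt{\log n}\,\log\log n)$, and some need $\Omega(\sqrt{\log n})$. Among all $n$-point metric spaces, the largest overhead is of order $\log n$.

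\item (Theorem~\ref{thm: loghamming}): Databases with the {\em logarithmic Hamming metric} have bounded overhead, whatever the number of records and the finite alphabet. This holds although these spaces have no good random partitions (Remark~\ref{rem: padded}).

\item (Theorem~\ref{thm: function spaces}): For fixed $d$ and $\a\ge1$, the overhead $U(Z,\a)$ is of order $\a^{d/2}$ for {\em probability measures} on $[0,1]^d$ with the Wasserstein metric, and of order $\a^d$ for {\em Lipschitz functions} on $[0,1]^d$. By~\cite{BSV}, these two spaces have the same order of worst-case accuracy.
\end{enumerate}

\subsection{Some open problems}

\begin{itemize}
\item[(i)] We do not know whether $U(Z)\asymp\zeta(Z)$ for every compact metric space, or even for subsets of $L_1$.
\item[(ii)] What replaces the concentration ratio when errors are measured in a second metric, as in the bimetric setting of~\cite{BSV}?
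\end{itemize}

\subsection{Plan of the paper}

Section~\ref{s: basic} relates the exponential ratio to mechanisms that distinguish all pairs of points. The lower bounds in both main theorems are proved in Section~\ref{s: lower}. Section~\ref{s: fixed} constructs the decoder and completes the proof of Theorem~\ref{thm: fixed}. Section~\ref{s: all} constructs the mechanism and completes the proof of Theorem~\ref{thm: main}. The examples are treated in Section~\ref{s: examples}.

\section{Basic properties of the exponential ratio}\label{s: basic}

\subsection{Background on the Hellinger affinity}

Let $p_x,p_y$ be densities of $P_x,P_y$ with respect to a common measure. The {\em affinity} of the mechanism is $H(x,y)=\int\sqrt{p_xp_y}$, and the total variation distance is $\TV(x,y)=1-\int\min(p_x,p_y)$. We call a mechanism {\em $\a$-separating} if
$$
H(x,y)\le e^{1-\a\rho(x,y)}\quad\text{for all }x,y .
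$$

\begin{fact}\label{fact: affinity}
\begin{enumerate}
\item[(a)] We have $H\le1$ and $H^2\le2(1-\TV)$.
\item[(b)] If two mechanisms are run independently, their budgets add and their affinities multiply.
\item[(c)] Suppose that a $\beta$-private mechanism is drawn at random, independently of the input, and is published together with its output. The result is $\beta$-private, and its affinity is the average affinity.
\item[(d)] If $H(x,y)\le e^{C-a\rho(x,y)}$ for all $x,y$, where $C\ge1$, then the mechanism is $(a/C)$-separating.
\end{enumerate}
\end{fact}

\begin{proof}
Part (a) follows from the Cauchy--Schwarz inequality and the identity $p_xp_y=\min(p_x,p_y)\max(p_x,p_y)$. Parts (b) and (c) follow from Fubini's theorem. For (d), use $H\le H^{1/C}$.
\end{proof}

\subsection{Duality}

\begin{lemma}\label{lem: duality}
Let $\a>0$ and $\lambda\ge1$.
\begin{enumerate}
\item[(a)] If every finite subset of $Z$ has a $2\lambda\a$-private, $\a$-separating mechanism, then $\kappa(Z,\a)\le\lambda$.
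\item[(b)] If $\lambda>\kappa(Z,\a)$, then $Z$ has an $\a$-separating mechanism whose densities $p_x(\omega)$ are positive, jointly continuous, and satisfy $p_x\le e^{4\lambda\a\rho(x,y)}p_y$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X$ and $Y$ take values in a finite set $S$, and take the given mechanism on $S$. We can choose positive densities such that $f_\omega(x)=\frac12\ln p_x(\omega)$ is $\lambda\a$-Lipschitz on $S$ for every $\omega$. Put $f=f_\omega$ in \eqref{eq: kappa} and integrate over $\omega$. The left side becomes $\E H(X,Y)e^{\a\rho(X,Y)}\le e$, and the right side becomes $e$. Hence \eqref{eq: kappa} holds for some $\omega$. Extend $f_\omega$ to $Z$ with the same Lipschitz constant.

(b) Let $\mathcal F$ be the set of $\lambda\a$-Lipschitz functions on $Z$ that vanish at a fixed point. It is compact in the uniform norm. Adding a constant to $f$ does not affect \eqref{eq: kappa}, so for every random pair this inequality has a solution in $\mathcal F$. By the minimax theorem, for every finite set of pairs $(x,y)$ there is a probability measure $m$ on $\mathcal F$ with
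\begin{equation}\label{eq: minimax}
\int e^{f(x)+f(y)}\,dm(f)\le e^{1-\a\rho(x,y)}\,\Sigma(x),
\qquad\text{where }\ \Sigma(x)=\int e^{2f(x)}\,dm(f).
\end{equation}
By weak compactness, one measure $m$ works for all pairs. Let the mechanism output $f\in\mathcal F$ with density $p_x(f)=e^{2f(x)}/\Sigma(x)$ with respect to $m$. The logarithms of the numerator and the denominator are both $2\lambda\a$-Lipschitz in $x$. The geometric mean of \eqref{eq: minimax} for $(x,y)$ and for $(y,x)$ shows that the mechanism is $\a$-separating.
\end{proof}

\subsection{Distances above the entropic scale}

At large distances we can use the exponential mechanism on a net, as in~\cite[Section 4]{BSV}.

\begin{lemma}\label{lem: exponential}
If $s>s(Z,\beta)$, there is a $16\beta$-private mechanism with $H(x,y)\le2e^{-\beta\rho(x,y)}$ whenever $\rho(x,y)\ge8s$.
\end{lemma}

\begin{proof}
Let $V$ be a maximal set with pairwise distances greater than $s$. Output $v\in V$ with probability proportional to $e^{-8\beta\rho(x,v)}$. This is $16\beta$-private, and the normalizing sum is at least $e^{-8\beta s}$. If $v$ is the $i$-th closest point of $V$ to $x$, then $i\le e^{\beta\rho(x,v)}$ by the choice of $s$. Hence $\sum_v e^{-2\beta\rho(x,v)}\le\sum_i i^{-2}<2$. By the triangle inequality,
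$$
H(x,y)\le e^{8\beta s}\sum_{v\in V}e^{-4\beta(\rho(x,v)+\rho(y,v))}\le 2e^{8\beta s-2\beta\rho(x,y)}. \qedhere
$$
\end{proof}

The separating condition is automatic for $\rho(x,y)\le1/\a$. So Lemma~\ref{lem: exponential} with $s=1/(8\a)$ and Lemma~\ref{lem: duality}(a) give
\begin{equation}\label{eq: kappa entropic}
\kappa(Z,\a)\le 8\beta/\a\quad\text{whenever }\ \beta\ge\a\ \text{ and }\ s(Z,\beta)<1/(8\a).
\end{equation}
Taking $\beta=8(1+D(Z))\a$, we get $\kappa(Z,\a)\le64(1+D(Z))$.

\section{Lower bounds on overhead}\label{s: lower}

In this section we use \eqref{eq: universal} only for $t=0$.

\begin{lemma}[Two candidates]\label{lem: two}
Every $(\a,\lambda)$-universal mechanism satisfies
$$
1-\TV(x,y)\le4e^{-\a\rho(x,y)/2}\quad\text{for all }x,y\in Z.
$$
\end{lemma}

\begin{proof}
Fix $x\ne y$. Let $\TT(z)$ equal $x$ with probability $\big(1+e^{\a\rho(z,x)-\a\rho(x,y)/2}\big)^{-1}$, and $y$ otherwise. The logarithms of both probabilities are $\a$-Lipschitz in $z$, so $\TT$ is $\a$-private. On each of the inputs $x$ and $y$, it errs with probability at most $e^{-\a\rho(x,y)/2}$. By \eqref{eq: universal}, some decoder errs on each of them with at most twice this probability. The sum of the two error probabilities of any decoder is at least $1-\TV(x,y)$.
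\end{proof}

\begin{theorem}\label{thm: lower}
For every $\a>0$,
$$
U(Z,\a)\ge\tfrac25\,\kappa(Z,\a/5)\quad\text{and}\quad U(Z,\a)\ge\tfrac15\,\zeta(Z,5/\a).
$$
\end{theorem}

\begin{proof}
Let $\MM$ be $(\a,\lambda)$-universal. By Lemma~\ref{lem: two} and Fact~\ref{fact: affinity}(a),
$$
H\le H^{4/5}\le \big(8e^{-\a\rho/2}\big)^{2/5}\le e^{1-\a\rho/5}.
$$
Lemma~\ref{lem: duality}(a) gives $\kappa(Z,\a/5)\le5\lambda/2$.

Now let $r=5/\a$, and take a random pair with $\rho(X,Y)\ge r$. Each value $(x,y)$ of the pair satisfies $\TV(x,y)\ge1-4e^{-5/2}>2/3$. Choose an event that witnesses this for each value, and replace the output of $\MM$ by its atom in the finite algebra generated by these events. So we may assume that there are finitely many outputs $\omega$, all of positive probability.

We use the familiar coupling by exponential clocks. Let $\xi_\omega$ be independent standard exponential variables, and put
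$$
T_z=\min_\omega \frac{\xi_\omega}{p_z(\omega)},\qquad f(z)=\frac{\ln T_z}{\lambda\a}.
$$
By privacy, $f$ is always $1$-Lipschitz. Each $T_z$ is exponential with rate $1$, and $\min(T_x,T_y)$ is exponential with rate $\sum_\omega\max(p_x(\omega),p_y(\omega))=1+\TV(x,y)$. Since $|a-b|=a+b-2\min(a,b)$, we get
$$
\E_\xi|f(x)-f(y)|=\frac{2\ln(1+\TV(x,y))}{\lambda\a}\ge\frac1{\lambda\a}=\frac r{5\lambda}.
$$
Hence some realization of $f$ satisfies $\E|f(X)-f(Y)|\ge r/(5\lambda)$.
\end{proof}

\section{Upper bound on overhead: fixed budget}\label{s: fixed}

The decoder needs only one piece of information about the mechanism $\TT$ that it competes with, namely its stationary distribution.

\begin{lemma}[Stationary distribution]\label{lem: stationary}
Let $\TT:Z\to Z$ be $\a$-private. There is a probability measure $\nu$ on $Z$ with the following property. If $B=B(x,t)$ and $\delta=\P\{\TT(x)\notin B\}<1$, then $\nu(B)>0$ and
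$$
\int_{B^c}e^{-2\a\rho(x,z)}\,d\nu(z)\le\frac{\delta}{1-\delta}\,\nu(B).
$$
\end{lemma}

\begin{proof}
Let $Q_z$ be the law of $\TT(z)$. By privacy, $Q_z\ge e^{-\a\diam Z}Q_x$ for all $x,z$. So this Markov kernel is a strict contraction in total variation, and it has a stationary distribution $\nu$. The same inequality gives $\nu(B)=\int Q_z(B)\,d\nu(z)>0$. By stationarity, the flow into $B$ equals the flow out of $B$. Applying privacy to both flows, we get
$$
(1-\delta)\int_{B^c}e^{-\a\rho(x,z)}d\nu(z)\le\int_{B^c}Q_z(B)\,d\nu(z)=\int_BQ_z(B^c)\,d\nu(z)\le e^{\a t}\delta\,\nu(B).
$$
It remains to note that $t<\rho(x,z)$ for $z\in B^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: fixed}]
The lower bound is in Theorem~\ref{thm: lower}. Let $\lambda>20\kappa(Z,5\a)$. Lemma~\ref{lem: duality}(b) gives a $5\a$-separating mechanism $\MM$ with $p_x\le e^{\lambda\a\rho(x,y)}p_y$ everywhere. In particular,
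\begin{equation}\label{eq: half}
H(x,z)\le H(x,z)^{1/2}\le2e^{-5\a\rho(x,z)/2}.
\end{equation}

Given $\TT$, take $\nu$ from Lemma~\ref{lem: stationary}. On seeing $\omega$, the decoder draws $z$ with density proportional to $\sqrt{p_z(\omega)}$ with respect to $\nu$. This is the square-root posterior used in Bayesian statistics~\cite{WH}.

Fix $x$ and $t$, and let $B$ and $\delta$ be as in Lemma~\ref{lem: stationary}. We may assume that $\delta<1$. Put $E=\{z:\rho(x,z)>\lambda t\}\subset B^c$. Given $\omega$, the decoder lands in $E$ with probability at most $R/(1+R)$, where
$$
R=\frac{\int_E\sqrt{p_z(\omega)}\,d\nu(z)}{\int_B\sqrt{p_z(\omega)}\,d\nu(z)}
\le\frac{e^{\lambda\a t/2}}{\nu(B)}\int_E\sqrt{\frac{p_z(\omega)}{p_x(\omega)}}\,d\nu(z).
$$
Take the expectation over $\omega=\MM(x)$. Since $\lambda t<\rho(x,z)$ on $E$, inequality \eqref{eq: half} and Lemma~\ref{lem: stationary} give
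$$
\E R\le\frac1{\nu(B)}\int_Ee^{\a\rho(x,z)/2}H(x,z)\,d\nu(z)\le\frac{2\delta}{1-\delta}.
$$
The function $R/(1+R)$ is increasing and concave. So the decoder lands in $E$ with probability at most $2\delta/(1+\delta)\le2\delta$, which is \eqref{eq: universal}.
\end{proof}

\begin{remark}\label{rem: extensions}
The same proof gives three further facts.

(a) It applies to mechanisms $\TT:S\to S$ that are defined and private only on a closed subset $S$. Together with~\cite[Theorem 1.5]{BSV}, this shows that one release can be decoded with expected error $O(\lambda\, s(S,\a/3))$ on every closed connected $S\subset Z$.

(b) For $0<\eta\le1/2$, a $(5\a/2\eta)$-separating mechanism satisfies \eqref{eq: half} with $e^\eta$ in place of $2$. So the factor $2$ in \eqref{eq: universal} can be lowered to $e^\eta$, with overhead $O(U(Z)/\eta)$.

(c) Run two mechanisms from this proof independently on $Z_1$ and $Z_2$. By Fact~\ref{fact: affinity}(b), the result is $5\a$-separating on $Z_1\times Z_2$ with the maximum metric. Hence it is universal there, with the sum of the two overheads.
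\end{remark}

\section{Upper bound on overhead: all budgets}\label{s: all}

By Lemma~\ref{lem: duality}(a), it is enough to construct separating mechanisms on finite sets. Until the proof of Theorem~\ref{thm: main} at the end of this section, $Z$ is finite. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{One scale}

We first turn separation in expectation into separation with constant probability. The random signs below are borrowed from Rao~\cite{Rao}, although our cells need not have small diameter.

\begin{lemma}[Random cuts]\label{lem: cuts}
Let $r>0$ and $\zeta\ge\zeta(Z,r)$. There is a random $(8\zeta/r)$-Lipschitz function $h:Z\to[-1,1]$ such that
$$
\P\{|h(x)-h(y)|\ge1\}\ge1/6\quad\text{whenever }\rho(x,y)\ge r.
$$
\end{lemma}

\begin{proof}
By the minimax theorem, there are finitely many $1$-Lipschitz functions $f_i$ and positive weights $w_i$ with sum $1$ such that $\sum_iw_i|f_i(x)-f_i(y)|\ge r/\zeta$ whenever $\rho(x,y)\ge r$. Let $\Pi_i$ be independent Poisson processes on $\R$ with intensities $w_i\zeta/r$. Put $x$ and $y$ in the same cell if, for every $i$, no point of $\Pi_i$ lies between $f_i(x)$ and $f_i(y)$. Give the cells independent random signs, and let $\e(x)$ be the sign of the cell of $x$. Define
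$$
m(x)=\min_i\dist(f_i(x),\Pi_i),\qquad h(x)=\e(x)\min\{1,\ 8\zeta m(x)/r\}.
$$
The function $m$ is $1$-Lipschitz. If $x$ and $y$ lie in different cells, then $m(x)+m(y)\le|f_i(x)-f_i(y)|\le\rho(x,y)$ for some $i$. Hence $h$ is $(8\zeta/r)$-Lipschitz.

Let $\rho(x,y)\ge r$. The two points share a cell with probability at most $1/e$, and $m(x)<r/(8\zeta)$ with probability at most $1/4$. If neither event occurs and the signs differ, then $|h(x)-h(y)|\ge1$. This has probability at least $(1-1/e-1/4)/2>1/6$.
\end{proof}

Let $1<p\le2$. We call $Z$ {\em $(\tau,p)$-Hilbertian} if for every $r>0$ there is a map $F$ from $Z$ to a Euclidean space such that, for all $x,y$,
\begin{equation}\label{eq: hilbertian}
\|F(x)-F(y)\|^2\le\big(\tau\rho(x,y)/r\big)^p,
\quad\text{and}\quad \|F(x)-F(y)\|\ge1\ \text{ if }\rho(x,y)\ge r .
\end{equation}
For $p=2$, these are the threshold embeddings of~\cite{DLP}.

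\begin{lemma}\label{lem: hilbertian}
Every finite metric space is $(20\zeta(Z),2)$-Hilbertian. Every finite subset of $L_p$, $1<p\le2$, is $(1,p)$-Hilbertian.
\end{lemma}

\begin{proof}
For the first claim, take $h$ from Lemma~\ref{lem: cuts} and regard $F(x)=\sqrt6\,h(x)$ as an element of $L_2(\P)$. For the second, use Schoenberg's theorem~\cite{Sch} that $L_p$ with the metric $\|x-y\|_p^{p/2}$ embeds isometrically into Hilbert space, and rescale. In both cases the image spans a finite-dimensional space.
\end{proof}

\subsection{Smoothing}

We now express the random cuts as smooth functions of a single deterministic map. The bounds on the derivatives must not depend on the dimension, and for this we use the regularization of Lasry and Lions~\cite{LL}.

\begin{lemma}[Smooth cuts]\label{lem: smooth}
Let $Z$ be $(\tau,p)$-Hilbertian, and let $L=16\tau\zeta(Z)$. For every $r>0$ there are a deterministic map $F:Z\to\R^n$ and a random differentiable function $\phi:\R^n\to[-1,1]$ such that:
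\begin{enumerate}
\item[(a)] $\|F(x)-F(y)\|^2\le(L\rho(x,y)/r)^p$ for all $x,y$;
\item[(b)] $\|\nabla\phi(u)\|\le6$ and $|\phi(u+w)-\phi(u)-\langle\nabla\phi(u),w\rangle|\le4\|w\|^2$ for all $u,w$;
\item[(c)] $\P\{|\phi(F(x))-\phi(F(y))|\ge1/2\}\ge1/6$ whenever $\rho(x,y)\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\zeta=\zeta(Z)$. Take $h$ from Lemma~\ref{lem: cuts} at scale $r$, and take $F$ from \eqref{eq: hilbertian} at the finer scale $r/(16\zeta)$. Then (a) holds, and
\begin{equation}\label{eq: factor}
\|F(x)-F(z)\|<1\ \Longrightarrow\ \rho(x,z)<\frac r{16\zeta}\ \Longrightarrow\ |h(x)-h(z)|\le\frac12 .
\end{equation}
Define two functions on $\R^n$ with values in $[-1,1]$:
$$
a(v)=\max\Big\{-1,\ \max_{z\in Z}\big(h(z)-2\|v-F(z)\|^2\big)\Big\},\qquad
\phi(u)=\min_{v}\big(a(v)+4\|u-v\|^2\big).
$$

The function $\phi(u)-4\|u\|^2$ is a minimum of affine functions, so it is concave. The function $a(v)+2\|v\|^2$ is a maximum of convex functions. Therefore
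$$
\phi(u)+4\|u\|^2=\min_v\big(a(v)+2\|v\|^2+2\|2u-v\|^2\big)
$$
is convex, being a partial minimum of a jointly convex function. So for each $u$ there are vectors $q,q'$ such that
$$
\langle q,w\rangle-4\|w\|^2\le\phi(u+w)-\phi(u)\le\langle q',w\rangle+4\|w\|^2\quad\text{for all }w.
$$
Letting $w\to0$ shows that $q=q'=\nabla\phi(u)$. Taking a unit vector $w$ in the direction of $q$ gives $\|q\|\le2+4$. This proves (b).

Next we claim that
$$
h(x)\le\phi(F(x))\le h(x)+1/2\quad\text{for all }x\in Z.
$$
The lower bound holds because $a(v)\ge h(x)-2\|v-F(x)\|^2$ for all $v$. For the upper bound, use $\phi(F(x))\le a(F(x))$. In the maximum that defines $a(F(x))$, the points $z$ with $\|F(x)-F(z)\|\ge1$ contribute at most $-1$. The other points contribute at most $h(x)+1/2$, by \eqref{eq: factor}. This proves the claim, and (c) follows from Lemma~\ref{lem: cuts}.
\end{proof}

\subsection{From embeddings to mechanisms}

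Let $g$ be a standard Gaussian vector in $\R^N$, and let $K\ge1$ and $L>0$. We call a map $\Phi:Z\to\R^N$ {\em $(K,L)$-thin} if, for all $x\in Z$ and $T\ge1$,
\begin{equation}\label{eq: thin}
\max_{z\in B(x,T/L)}\|\Phi(z)-\Phi(x)\|^2\le KT,\qquad
\E\max_{z\in B(x,T/L)}\langle g,\Phi(z)-\Phi(x)\rangle\le KT.
\end{equation}
The release $\Phi(x)+g$ is not metrically private. We repair it by taking a Lipschitz envelope of its log-likelihood. Envelopes of this kind were used to extend private algorithms in~\cite{BCSZ} and to release statistical queries in~\cite{Fit}.

\begin{lemma}[Gaussian envelope]\label{lem: envelope}
If $\Phi$ is $(K,L)$-thin, there is a $6KL$-private mechanism with
$$
H(x,y)\le2e^{2K}\exp\big(-\|\Phi(x)-\Phi(y)\|^2/16\big)\quad\text{for all }x,y.
$$
\end{lemma}

\begin{proof}
Let $\gamma_z$ be the density of $\Phi(z)+g$. Put
$$
q_x(\omega)=\max_{z\in Z}e^{-3KL\rho(x,z)}\gamma_z(\omega),\qquad p_x=q_x\Big/\int q_x .
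$$
Since $q_x\le e^{3KL\rho(x,y)}q_y$, the densities $p_x$ define a $6KL$-private mechanism. Since $q_x\ge\gamma_x$, we have $p_x\le q_x$.

Fix $x$ and write $v_z=\Phi(z)-\Phi(x)$. At the point $\omega=\Phi(x)+g$ we have $\gamma_z/\gamma_x\le e^{\langle g,v_z\rangle}$. For an integer $i\ge1$, let $G_i=\max_{z\in B(x,i/L)}\langle g,v_z\rangle$. By \eqref{eq: thin}, $G_i$ has mean at most $Ki$ and is a $\sqrt{Ki}$-Lipschitz function of $g$. A $\sigma$-Lipschitz function $G$ of $g$ satisfies $\E e^{2G}\le e^{2\E G+2\sigma^2}$, see~\cite[Theorem 5.5]{BLM}. Hence $\E e^{2G_i}\le e^{4Ki}$. Grouping the points $z$ according to $i-1\le L\rho(x,z)<i$, we obtain
$$
\int\frac{q_x^2}{\gamma_x}\le\sum_{i\ge1}e^{-6K(i-1)}\,\E e^{2G_i}\le2e^{4K}.
$$
H\"older's inequality now gives
$$
H(x,y)\le\int\sqrt{q_xq_y}\le\Big(\int\sqrt{\gamma_x\gamma_y}\Big)^{1/2}\Big(\int\frac{q_x^2}{\gamma_x}\Big)^{1/4}\Big(\int\frac{q_y^2}{\gamma_y}\Big)^{1/4}.
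$$
To finish, recall that $\int\sqrt{\gamma_x\gamma_y}=\exp(-\|\Phi(x)-\Phi(y)\|^2/8)$.
\end{proof}

\subsection{Combining the scales}

Both upper bounds use the following construction. For $j=0,\dots,J$, suppose that $\psi_j:Z\to[-1,1]$ is a random function with
$$
\P\{|\psi_j(x)-\psi_j(y)|\ge1/2\}\ge1/6\quad\text{whenever }\rho(x,y)\ge2^j.
$$
Let the coordinates of $\Phi_j:Z\to\R^{2^j}$ be $2^j$ independent copies of $\psi_j$, and put $\Phi=(\Phi_0,\dots,\Phi_J)$. If $2^j\le\rho(x,y)<2^{j+1}$, then the block $\Phi_j$ alone gives
$$
\E\exp\big(-\|\Phi(x)-\Phi(y)\|^2/16\big)\le\Big(\frac56+\frac16e^{-1/64}\Big)^{2^j}\le e^{-c_0\rho(x,y)},
$$
where $c_0\in(0,1)$ is an absolute constant.

Suppose that every realization of $\Phi$ is $(K,L)$-thin. Publish $\Phi$ and run the mechanism of Lemma~\ref{lem: envelope}. By Fact~\ref{fact: affinity}(c), the result is $6KL$-private and satisfies
\begin{equation}\label{eq: combined}
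H(x,y)\le e^{3K-c_0\rho(x,y)}\quad\text{whenever }\rho(x,y)<2^{J+1}.
\end{equation}
(For $\rho(x,y)<1$ this is trivial.) It remains to check thinness. With smooth cuts, we get a bound that does not depend on $J$.

\begin{proposition}\label{prop: smooth}
Let $Z$ be finite and $(\tau,p)$-Hilbertian. Then $Z$ has a $C_p\tau\zeta(Z)$-private, $c_p$-separating mechanism, where $C_p,c_p>0$ depend only on $p$.
\end{proposition}

\begin{proof}
Choose $J$ with $2^{J+1}>\diam Z$, and let $L=16\tau\zeta(Z)$. Take $\psi_j=\phi_j\circ F_j$ from Lemma~\ref{lem: smooth} at scale $2^j$. The coordinates of $\Phi_j$ are then $\phi_{j,i}\circ F_j$, $i=1,\dots,2^j$, with the same map $F_j$ for all $i$.

Fix a realization of $\Phi$, a point $x$ and a number $T\ge1$. Let $V_j$ and $W_j$ be the two left sides of \eqref{eq: thin} with $\Phi_j$ in place of $\Phi$. The corresponding quantities for $\Phi$ are at most $\sum_jV_j$ and $\sum_jW_j$. We consider two cases.

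1. Let $2^j\le T$. The coordinates lie in $[-1,1]$, so $V_j\le4\cdot2^j$ and $W_j\le2\cdot2^j$. These scales contribute at most $8T$ to each sum.

2. Let $2^j>T$. For $z\in B(x,T/L)$, put $\Delta_z=F_j(z)-F_j(x)$. By Lemma~\ref{lem: smooth}(a),
$$
2^j\|\Delta_z\|^2\le a_j,\qquad\text{where }\ a_j=T\,(T/2^j)^{p-1}.
$$
Each $\phi_{j,i}$ is $6$-Lipschitz, so $V_j\le36a_j$. To bound $W_j$, expand each $\phi_{j,i}$ at the point $F_j(x)$. By Lemma~\ref{lem: smooth}(b),
$$
\langle g,\Phi_j(z)-\Phi_j(x)\rangle\le
\Big\|\sum_{i=1}^{2^j}g_i\nabla\phi_{j,i}(F_j(x))\Big\|\,\|\Delta_z\|+4\|\Delta_z\|^2\sum_{i=1}^{2^j}|g_i| .
$$
The Gaussian vector in the first term does not depend on $z$, and its expected norm is at most $6\cdot2^{j/2}$. Hence $W_j\le6\sqrt{a_j}+4a_j$. Since $p>1$, the numbers $a_j$ decrease geometrically, and they are at most $T$. Also $\sqrt T\le T$. So these scales contribute $O_p(T)$ to each sum.

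Thus $\Phi$ is always $(K,L)$-thin, with $K$ depending only on $p$. The conclusion follows from \eqref{eq: combined} and Fact~\ref{fact: affinity}(d).
\end{proof}

Without smoothing we pay for every scale, but we may stop at the entropic scale.

\begin{proposition}\label{prop: rough}
Every finite metric space has a $C\zeta(Z)\ln(2+D(Z))$-private, $c$-separating mechanism, where $C,c>0$ are absolute constants.
\end{proposition}

\begin{proof}
Put $s=1+D(Z)$, $J=\lceil\log_2(8s)\rceil$ and $L=8(J+1)\zeta(Z)$. Let $\psi_j$ be the function from Lemma~\ref{lem: cuts} at scale $2^j$. For $z\in B(x,T/L)$, each coordinate of $\Phi_j(z)-\Phi_j(x)$ is at most $\min\{2,\ 2^{-j}T/(J+1)\}$ in absolute value. In the notation of the previous proof, $V_j\le2T/(J+1)$ and $W_j\le T/(J+1)$. So $\Phi$ is $(2,L)$-thin, and \eqref{eq: combined} covers all distances below $8s$.

In addition, run the mechanism of Lemma~\ref{lem: exponential} with $\beta=1$, which covers the remaining distances. Now apply Fact~\ref{fact: affinity}(b) and (d).
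\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
The lower bound follows from Theorem~\ref{thm: lower} by taking the supremum over $\a$.

For the upper bounds, let $Z$ be compact with $\zeta(Z)<\infty$, and let $S\subset Z$ be finite. Then $\zeta(S)\le\zeta(Z)$ and $D(S)\le D(Z)$. Moreover, $\zeta(S)$, $D(S)$ and the Hilbertian property do not change when the metric is multiplied by a constant. Let $M$ be one of the numbers $\zeta(Z)^2$ and $\zeta(Z)\ln(2+D(Z))$, or the number $\zeta(Z)$ if $Z\subset L_p$. By Lemma~\ref{lem: hilbertian} and Propositions~\ref{prop: smooth} and~\ref{prop: rough}, every rescaling of $S$ has a $CM$-private, $c$-separating mechanism. The constants $C,c$ are absolute in the first two cases and depend on $p$ in the third.

Apply this to $(S,\a\rho/c)$. In the original metric, the mechanism is $(CM\a/c)$-private and $\a$-separating. Lemma~\ref{lem: duality}(a) gives $\kappa(Z,\a)\le\max\{1,CM/c\}$ for every $\a>0$. Theorem~\ref{thm: fixed} completes the proof.
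\end{proof}

\section{Examples}\label{s: examples}

We write $\ham$ for the Hamming distance. Let $X$ be uniform on $\{0,1\}^N$, and let $Y$ be its antipode. By the Efron--Stein inequality, every function $f$ that is $1$-Lipschitz for $\ham$ has variance at most $N/4$. Therefore
\begin{equation}\label{eq: cube}
\ham(X,Y)=N\quad\text{and}\quad\E|f(X)-f(Y)|\le\sqrt N .
\end{equation}

\begin{theorem}[Finite spaces]\label{thm: finite}
Let $|Z|=n\ge3$.
\begin{enumerate}
\item[(a)] If $Z\subset\ell_1$, in particular if $Z$ is a set of databases with the Hamming metric, then $U(Z)\lesssim\sqrt{\log n}\,\log\log n$. If $Z$ is a Hamming cube, then $U(Z)\gtrsim\sqrt{\log n}$.
\item[(b)] We always have $U(Z)\lesssim\log n$. This order is attained by any family of bounded-degree expanders.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the following result from~\cite{ALN}, which builds on~\cite{ARV}. For every $n$-point subset of $\ell_1$ and every $r>0$, there is a random subset $A$ such that
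$$
\P\big\{x\in A,\ \dist(y,A)\ge cr/\sqrt{\log n}\big\}\ge c\quad\text{whenever }\rho(x,y)\ge r,
$$
where $c>0$ is absolute. The functions $\min\{r,\dist(\cdot,A)\}$ show that $\zeta(Z)\lesssim\sqrt{\log n}$. For the cube, \eqref{eq: cube} gives $\zeta(Z)\ge\sqrt{\log_2n}$. Now apply Theorem~\ref{thm: main}.

(b) The upper bound follows from \eqref{eq: kappa entropic} and Theorem~\ref{thm: fixed}. In an expander family of bounded degree, at least half of all pairs are at distance at least $c\log n$. Let $(X,Y)$ be uniform on these pairs. The spectral gap gives $\E|f(X)-f(Y)|=O(1)$ for every $1$-Lipschitz $f$, so $\zeta(Z)=\Omega(\log n)$.
\end{proof}

In the next example, $\a$-privacy means that changing $k$ records changes probabilities by a factor of at most $(1+k)^\a$.

\begin{theorem}[Logarithmic Hamming metric]\label{thm: loghamming}
Let $\mathcal X$ be a finite set, and equip $Z=\mathcal X^m$ with the metric $\rho=\ln(1+\ham)$. Then $U(Z)\lesssim1$.
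\end{theorem}

\begin{proof}
By Theorem~\ref{thm: main}, it is enough to show that $\zeta(Z,r)\lesssim1$. All nonzero distances are at least $\ln2$, so we may assume that $r=\ln(1+k)$ with a real $k\ge1$.

For independent signs $\e_{i,a}$, the function $x\mapsto\frac12\sum_i\e_{i,x_i}$ is $1$-Lipschitz for $\ham$. By Khintchine's inequality, the concentration ratio of $(Z,\ham)$ at scale $k$ is therefore $O(\sqrt k)$. Lemma~\ref{lem: cuts} gives a random function $h$ with $\E|h(x)-h(y)|\ge1/6$ whenever $\rho(x,y)\ge r$, and with
$$
|h(x)-h(y)|\lesssim\min\Big\{1,\frac{\ham(x,y)}{\sqrt k}\Big\}\le\frac{\rho(x,y)}{\ln(1+\sqrt k)}\le\frac{2\rho(x,y)}r
$$
for all $x,y$. The second inequality uses the concavity of the logarithm. So $crh$ is $1$-Lipschitz for $\rho$ for some absolute $c>0$, and $\zeta(Z,r)\lesssim1$.
\end{proof}

\begin{remark}[Random partitions]\label{rem: padded}
Suppose that $\sigma\ge1$, and that for each $r$ there is a random partition $P$ of $Z$ into cells of diameter less than $r$ with $\P\{B(x,r/\sigma)\subset P(x)\}\ge1/2$ for all $x$. Multiplying $\frac12\min\{r,\dist(x,Z\setminus P(x))\}$ by a random sign on each cell shows that $\zeta(Z)\le8\sigma$. Planar graphs, for example, have $\sigma=O(1)$ by~\cite{KPR,Rao}.

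Theorem~\ref{thm: loghamming} shows that such partitions are not necessary for bounded overhead. Indeed, let $A\subset\{0,1\}^m$ have Hamming diameter at most $k<m$, and fix $a\in A$. Each point of $A$ has at least $m-k$ neighbors farther from $a$, and at most $k$ neighbors closer to $a$. So at most a fraction $k/(m-k)$ of the points of $A$ have all their neighbors in $A$. Taking $r=\sigma\ln2$, we see that the logarithmic Hamming metric forces $\sigma\to\infty$ as $m\to\infty$.
\end{remark}

We finish with two infinite-dimensional spaces from~\cite{BSV}. The cube $[0,1]^d$ carries the $\ell_\infty$ metric.

\begin{theorem}[Measures and functions]\label{thm: function spaces}
Let $\a\ge1$.
\begin{enumerate}
\item[(a)] If $Z$ is the set of probability measures on $[0,1]^d$ with the $1$-Wasserstein metric, then $U(Z,\a)\asymp_d\a^{d/2}$.
\item[(b)] If $Z$ is the set of $1$-Lipschitz functions on $[0,1]^d$ that vanish at $0$, with the uniform metric, then $U(Z,\a)\asymp_d\a^d$.
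\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds we may assume that $\a\ge10$. Put $r=5/\a$, $m=\lfloor1/(2r)\rfloor$ and $N=m^d$. By Theorem~\ref{thm: lower}, it is enough to bound $\zeta(Z,r)$ from below.

(a) For $b\in\{0,1\}^N$, let $\mu_b$ put mass $1/N$ at $2rk+b_kre_1$ for each $k\in\{0,\dots,m-1\}^d$. Then $\rho(\mu_b,\mu_{b'})\le r\ham(b,b')/N$, with equality for antipodal $b,b'$. So \eqref{eq: cube} gives $\zeta(Z,r)\ge\sqrt N$.

For the upper bound, let $J=\lceil\log_2\a\rceil$. For $0\le j\le J$, let $\varphi_{j,v}$ be the $N_j=(2^j+1)^d$ multilinear hat functions of the grid with step $2^{-j}$. Put $u_j(\mu)=2^{-j}(\int\varphi_{j,v}\,d\mu)_v$. By Kantorovich duality,
$$
\|u_j(\mu)-u_j(\mu')\|_1\lesssim_d\rho(\mu,\mu'),\qquad
\rho(\mu,\mu')\lesssim2^{-J}+\sum_{j=0}^J\|u_j(\mu)-u_j(\mu')\|_1 .
$$
The first bound holds because all sums $2^{-j}\sum_v\pm\varphi_{j,v}$ are $O(d)$-Lipschitz. For the second, telescope the multilinear interpolants of a $1$-Lipschitz function that vanishes at $0$. The $j$-th term is a combination of the $\varphi_{j,v}$ with coefficients $O(2^{-j})$, and the remainder is uniformly $O(2^{-J})$.

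Let $\theta_j=\frac12N_j^{-1/2}2^{-(J-j)/4}$. Release all the vectors $u_j(\mu)$, adding independent Laplace noise of scale $\theta_j/\a$ to each coordinate of $u_j(\mu)$. The budget is $O_d(\sum_j\a/\theta_j)=O_d(\a^{1+d/2})$. For a coordinate of $u_j$ that differs by $\Delta$ between the two inputs, the affinity is $(1+t)e^{-t}$ with $t=\a|\Delta|/(2\theta_j)$. We have $(1+t)e^{-t}\le e^{\theta^2-\theta t}$ for $0<\theta\le1/2$, and $\sum_jN_j\theta_j^2\le1$. Hence
$$
H(\mu,\mu')\le\exp\Big(1-\frac\a2\sum_j\|u_j(\mu)-u_j(\mu')\|_1\Big)\le e^{C-c\a\rho(\mu,\mu')}.
$$
Fact~\ref{fact: affinity}(d) and Lemma~\ref{lem: duality}(a) give $\kappa(Z,c'\a)\lesssim_d\a^{d/2}$ for all $\a\ge1$, with an absolute $c'\in(0,1)$. Now apply Theorem~\ref{thm: fixed}.

(b) Combinations of $N$ tent functions with disjoint interiors form an isometric copy of $([0,r]^N,\ell_\infty)$ in $Z$. Draw a uniform point of this cube and a uniform coordinate. Set that coordinate to $0$ to get $X$, and to $r$ to get $Y$. A $1$-Lipschitz function $f$ satisfies $\|\nabla f\|_1\le1$ almost everywhere, so $\E|f(X)-f(Y)|\le r/N$. Thus $\zeta(Z,r)\ge N$.

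By~\cite[Theorem 6.3]{BSV}, we have $s(Z,\beta)\lesssim\beta^{-1/(d+1)}$. So \eqref{eq: kappa entropic} applies with $\beta\asymp_d\a^{d+1}$, and Theorem~\ref{thm: fixed} gives the upper bound.
\end{proof}

\appendix
\section{Stretching the errors is necessary}

The space $Z=\{0,\dots,k\}^m$ with the $\ell_\infty$ metric has $\zeta(Z)\le2k$, as a uniformly random function $Z\to\{0,1\}$ shows. So its overhead is bounded independently of $m$. The next result shows that no such bound on the budget is possible if distances may only be stretched by less than $k/2$. The argument is the usual one for sketching lower bounds in $\ell_\infty$.

\begin{proposition}\label{prop: stretch}
Let $\a=5/k$ and $\lambda<k/2$. Let $\MM$ be a $\beta$-private mechanism on this space such that every $\a$-private $\TT:Z\to Z$ has a decoder satisfying \eqref{eq: universal}. Then $e^\beta\ge\sqrt m/(2k)$.
\end{proposition}

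\begin{proof}
Let $c\in\{0,\dots,k-1\}^m$, and let $b$ be uniform on $\{0,1\}^m$. Let $Q^{c,i}_a$ be the law of the output on the input $c+b$ with its $i$-th coordinate replaced by $a$. This law does not depend on $c_i$. By Bessel's inequality and the bound $p_{c+b}\le e^\beta p_c$,
$$
\sum_{i=1}^m\TV\big(Q^{c,i}_{c_i},Q^{c,i}_{c_i+1}\big)=\int\sum_{i=1}^m\big|\E_b(-1)^{b_i}p_{c+b}\big|\le\sqrt m\,e^\beta .
$$
Average over $c$ and use the triangle inequality. We find $c$ and $i$ with $\TV(Q^{c,i}_0,Q^{c,i}_k)\le ke^\beta/\sqrt m$.

Let $\TT(z)$ be the point $c$ with its $i$-th coordinate replaced by $0$ with probability $(1+e^{\a(z_i-k/2)})^{-1}$, and by $k$ otherwise. This mechanism is $\a$-private. On each input that occurs in $Q^{c,i}_0$ or $Q^{c,i}_k$, its error exceeds $1$ with probability at most $e^{-5/2}$. By \eqref{eq: universal} with $t=1$, the decoder finds the $i$-th coordinate of these inputs with error less than $k/2$, except with probability at most $2e^{-5/2}$. Hence $\TV(Q^{c,i}_0,Q^{c,i}_k)\ge1-4e^{-5/2}>1/2$.
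\end{proof}

\end{document}
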